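# Causal Persuasion by Recoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiding variables cannot turn an effect into a cause. Choosing their brackets can. We study the causal persuasion problem of Burkovskaya and Starkov when the sender also decides how each disclosed variable is coded. Suppose a categorical $x$ and an outcome $y$ must be shown as they are, and the other variables are continuous. For generic data, proving that $x$ causes $y$ then takes one further variable, takes two, or is impossible, and a graphical test tells which. Any mediator or confounder suffices, even if in truth $y$ causes $x$. If all variables may be recoded, then in every Gaussian world, and in generic continuous ones, the data can be made to fit exactly those causal models that invent no correlation.

**JEL codes:** D83, C18

**Keywords:** causal persuasion, discretization, faithfulness, reverse causation

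## 1 Introduction

Workers are *prime-age*. Households are *middle-class*. Firms are *mid-sized*. Each label reports a continuous variable truthfully, and each was defined by someone. How much power does that person have over the causal conclusions others draw? Can a well-chosen bracket make an effect look like a cause?

Burkovskaya and Starkov (2026), henceforth BS, study a sender who picks which variables a receiver sees. Their sophisticated receiver believes that $x$ causes $y$ only if every causal model fitting the disclosed data says so. This standard protects her: by their Theorem 1, no selection of variables convinces her of the reverse of the truth. It also makes persuasion uneven. One or two variables suffice if the world happens to supply the right causes, but otherwise arbitrarily many may be needed.

We keep this receiver and let the sender replace a variable by a function of that variable alone. He cannot alter observations, select a subsample, or combine variables into an index.

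We first require $x$ and $y$ to be shown untouched. Theorem 1 solves the sender's problem for generic data. He succeeds exactly when the true graph contains a *two-sided variable* or a *screened pair*, and he never needs more than two dummies. Neither condition requires his claim to be true, so the protection against reverse causation is largely lost.

We then let him recode everything. Theorem 2 shows that he can produce any binary distribution near the uniform one that respects the world's unconditional independencies. The true graph thus limits his story only through which variables are correlated.

Section 2 discusses earlier work, Section 3 gives an example, and Section 4 states the model. Sections 5 and 6 contain the results, and Section 7 discusses their scope. The longer proofs are in Appendix A.

## 2 Related Literature

**Causal persuasion.** BS is the closest paper. We use its acceptance rule, its sink-deletion argument, and its two persuasive patterns, the collider and the Y-structure (on the latter, see Mani, Spirtes and Cooper, 2006). In BS the sender must find these patterns, whereas here he manufactures them. Eliaz, Spiegler and Weiss (2021) bound the distortion from fitting a misspecified graph. Our sender's graph fits the disclosed data exactly.

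**Information design.** Choosing a code is a restricted form of choosing a signal (Kamenica and Gentzkow, 2011). Signals that are independent of a given variable are studied by Calmon, Makhdoumi and Médard (2015), Rassouli and Gündüz (2021), and Strack and Yang (2024). We borrow the idea of finding one in the null space of a channel. Our task is to determine when a causal graph provides a suitable channel, and to show that otherwise no disclosure works.

**Defining variables.** Spirtes (2009) and Eberhardt (2016) show that transformations mixing several variables can change the inferred graph. Binning can create trends (Wainer, Gessaroli and Verdi, 2006) and destroy conditional independencies (Sun et al., 2024). We know of no earlier characterization of the causal claims that can be induced by coding variables one at a time.

**Techniques.** Our genericity arguments use the interpolation of Boeken, Forré and Mooij (2026). Indexing moments by connected sets follows Drton and Richardson (2008). Theorem 2 resembles the universality of high-strength tensors (Bik et al., 2022). That result concerns algebraically closed fields and is not used here.

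## 3 Illustrative example

A school sells a course. Let $x=1$ if a worker enrolls, let $y=1$ if she is a high earner, and let $z$ be her age. The course has no effect on earnings. Instead, high earnings raise the chance of enrolling by $0.5$, and age affects both variables. The three age groups below are equally large.

| | young | middle | old |
|---|---|---|---|
| $P(y=1\mid z)$ | 0.2 | 0.6 | 0.4 |
| $P(x=1\mid y=0,z)$ | 0.4 | 0.1 | 0.1 |
| $P(x=1\mid y=1,z)$ | 0.9 | 0.6 | 0.6 |
| $P(x=1\mid z)$ | 0.5 | 0.4 | 0.3 |

Since $y\to x$ is the truth, no disclosure in the sense of BS proves that the course pays.

Now let the school report age as a dummy $\tilde z$ for the middle group. Enrollment is 40% both inside and outside that group, so $\tilde z\perp x$. High earners make up 60% of the group and 30% of the rest. Among high earners, enrollment is 60% inside the group and 70% outside.

The only model that fits these data is $x\to y\leftarrow\tilde z$. It says that the course raises the chance of high earnings from about 23% to 65%.

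## 4 Model

**The world.** The true model $M_t$ is a directed acyclic graph (DAG) on a finite set $\Omega_t$. Each variable is either *categorical*, with finitely many values $0,1,\dots$ (at least two), or *continuous*, with values in $\mathbb R$. Let $\mathcal W$ be the set of distributions with a density $\prod_v p_v(v\mid\text{parents of }v)$ with respect to counting and Lebesgue measures. The data are some $P\in\mathcal W$. A property holds for *generic* $P$ if it holds on a subset of $\mathcal W$ that is open and dense in total variation.

**Graphs and consistency.** We write $a\Rightarrow b$ if there is a directed path from $a$ to $b$. A *trek* is a path without colliders, so it consists of two directed branches, possibly empty, leaving a top vertex. Two variables are *correlated* in a DAG if a trek joins them. A walk is *active* given $S$ if its collider occurrences lie in $S$ and its other interior occurrences lie outside $S$. The set $S$ *d-separates* $a$ and $b$ if no such walk joins them.

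A DAG is *consistent* with a distribution if, for all $a,b,S$, we have $a\perp b\mid S$ exactly when $S$ d-separates $a$ and $b$. Two DAGs have the same d-separations if and only if they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990). We call $P$ *faithful* if $M_t$ is consistent with it. Generic $P$ is faithful (Appendix A.1).

**Definition 1 (Codes).** A *code* of $v$ is a measurable function $\tilde v$ of $v$ alone, possibly $v$ itself. A *dummy* is a step function with values $\pm1$ and finitely many steps. A *bracket* is a dummy that equals $1$ on a single interval.

**Players.** The sender knows $M_t$ and $P$. He chooses a set of variables containing $x$ and $y$, and one code for each. The receiver sees the joint distribution of the codes. The disclosure *persuades* her if some DAG is consistent with this distribution and $x\Rightarrow y$ in every consistent DAG. With identity codes, this is the sophisticated receiver of BS.

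## 5 Recoding the auxiliary variables

In this section $x$ and $y$ are correlated in $M_t$ and must be shown uncoded. The variable $x$ is categorical, $y$ is of either kind, and all other variables are continuous.

### 5.1 What every persuasive disclosure contains

Both definitions refer to $M_t$ and to variables other than $x$ and $y$.

**Definition 2 (Two-sided variable).** A variable $z$ is *two-sided* if it is correlated with $y$, $x$ does not d-separate it from $y$, and $y$ does not d-separate it from $x$.

**Definition 3 (Screened pair).** Distinct variables $v,w$ form a *screened pair* if both are correlated with $y$, $x$ d-separates each of them from $y$, and $x$ does not d-separate $v$ from $w$.

In the language of BS, an obvious cause is two-sided, and two independent non-obvious causes form a screened pair. The new notions are much broader, because they require no unconditional independence.

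**Proposition 1.** *For every $P\in\mathcal W$ and all codes, a persuasive disclosure contains a two-sided variable or a screened pair.*

*Proof.* Let $D$ be a consistent model. If $D$ has a sink other than $x,y$, drop that variable. The rest of $D$ is consistent with the remaining data. Any other consistent model becomes equivalent to $D$ when the sink is reattached with the same parents, so it also has $x\Rightarrow y$. The smaller disclosure therefore persuades. Repeating this step, we may assume that every other variable is an ancestor of $y$ in $D$.

Take a disclosed $z\ne x,y$. Then $\tilde z\not\perp y$, so $z$ is correlated with $y$ in $M_t$. The walk $\tilde z\Rightarrow y\Leftarrow x$ in $D$ gives $\tilde z\not\perp x\mid y$, so $y$ does not d-separate $z$ from $x$ in $M_t$.

Suppose the proposition fails. Then $x$ d-separates each such $z$ from $y$, and any two of them from each other. Hence every link of $D$ involves $x$, and there is no collider at $x$. Orient the links as $y\to x$ and $x\to\tilde z$ for all $z$. The result is a consistent model without $x\Rightarrow y$, a contradiction. ∎

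### 5.2 Two dummies are enough

**Theorem 1.** *For generic $P$, every two-sided variable has a dummy that persuades when shown with $x$ and $y$, and every screened pair has two such dummies. The least number of further variables needed to persuade is therefore:*

1. *one, if there is a two-sided variable;*
2. *two, if there is none but there is a screened pair.*

*In all other cases persuasion is impossible.*

*Proof.* See Appendix A.2. ∎

The key step is that a two-sided variable correlated with both $x$ and $y$ carries enough information to imitate a weak signal about the pair. The sender picks a signal that is independent of $x$ and obtains the collider $x\to y\leftarrow\tilde z$. With a screened pair he makes the two dummies independent of each other. This creates a collider at $x$, which compels $x\to y$.

**Corollary 1 (Reverse causation).** *Suppose $y\Rightarrow x$ in $M_t$. For generic $P$, the sender can persuade the receiver that $x\Rightarrow y$ if the two have a mediator, a confounder or a common child, or if $M_t$ contains a path $x\to v\to w$.*

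*Proof.* A mediator, confounder or common child has a trek to each of $x,y$ that avoids the other, so it is two-sided. In the last case, $v$ and $w$ are correlated with $y$, and $y$ d-separates neither from $x$. Either one of them is two-sided or, being adjacent, they form a screened pair. ∎

**Example 1.** If the truth is $z\to y\to x\to v$, no coding of $z$ and $v$ reverses the middle link. Append one more effect $v\to w$, and generically the link can be reversed.

Honest senders gain as well. BS construct graphs in which proving a true link takes arbitrarily many variables. Those graphs have confounders, so under our assumptions one dummy suffices.

### 5.3 A single bracket

For binary $x$ and $y$, the code can be as plain as in Section 3. Put $F_x(t)=\operatorname{Cov}(\mathbf 1\{z\le t\},x)$, and define $F_y$ likewise.

**Proposition 2.** *Let $x,y$ be binary and dependent. If $\int F_y\,dF_x\ne0$, then some bracket of $z$ persuades. If $z$ is two-sided, some bracket of $z$ persuades for generic $P$.*

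*Proof.* See Appendix A.3. ∎

Exchanging $x$ and $y$ only changes the sign of the integral. When it is nonzero, two opponents can prove opposite claims with two brackets of the same variable.

## 6 Recoding all variables

Now let all variables be continuous, and let the sender code $x$ and $y$ too. Let $G$ be the undirected graph that joins variables correlated in $M_t$. Two disjoint sets with no $G$-edge between them have no common ancestor, so they are independent under any codes. Say that a distribution *respects* $G$ if it has all these independencies.

**Definition 4 (Pliable data).** $P$ is *pliable* if every distribution on $\{\pm1\}^{\Omega_t}$ that respects $G$ and lies in some fixed neighborhood of the uniform distribution is the joint distribution of dummies, one for each variable.

**Theorem 2.** *Every faithful Gaussian $P$ is pliable, and so is generic $P$. If $P$ is pliable, a DAG $D$ on a subset of $\Omega_t$ is consistent with some coding of the data if and only if every pair correlated in $D$ is correlated in $M_t$.*

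*Proof.* See Appendix A.4. ∎

The difficulty is that up to $2^{|\Omega_t|}-1$ moments must be set at once by functions of one variable each. The Gaussian statement also allows no exceptional covariance matrices. The proof uses Hermite polynomials of widely separated degrees to gain control of the moments one at a time.

**Corollary 2.** *With pliable data, the sender can persuade if and only if $x$ and at least one further variable $z$ are correlated with $y$.*

*Proof.* For sufficiency, take $D$ to be $x\to y\leftarrow z$. For necessity, delete sinks as in Proposition 1. All remaining variables are correlated with $y$, and at least three remain because two variables cannot compel a direction. ∎

By Theorem 2, any single variable correlated with both $x$ and $y$ can also be made to explain away their correlation. BS find that dispelling a link can require every common cause. That asymmetry disappears when all variables may be recoded.

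## 7 Discussion

**Why the protection fails.** A code is a child of the variable it summarizes, so the world with codes added is still a DAG. The assumption of BS that fails is faithfulness. Exact cancellations are rare among distributions, but the sender solves for one. A receiver who obtains the uncoded variables is protected again.

**Receivers who allow for hidden variables.** Such a receiver is unmoved by a collider alone. If she assumes faithfulness, however, a Y-structure convinces her that $x$ causes $y$ (Mani, Spirtes and Cooper, 2006). Our construction produces a Y-structure from any screened pair, so she too is deceived in Example 1.

**Limits.** Like BS, we assume that distributions are observed exactly. The effects in Section 3 are large, but the codes in Theorem 2 may have many steps and yield very weak dependence. We give no sample-size bounds. Theorem 1 does not cover a continuous $x$, since independence from $x$ then imposes infinitely many equations.

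## 8 Conclusion

A receiver who demands that the data exclude every rival model cannot be led to reverse causation by omission. She can be led there by one or two dummies, and the true graph determines when. Her protection depends on who defines the variables as well as on who selects them.

## Appendix A: Proofs

### A.1 Technical preliminaries

Put $\bar a=a$ if $a$ is categorical and $\bar a=\operatorname{sign}(a)$ if it is continuous.

A finite-valued model on $M_t$ can be *spread* into a member of $\mathcal W$. Represent the values of each continuous variable by disjoint unit intervals, using $(-1,0)$ and $(0,1)$ if there are two. Draw the variable uniformly from its interval, and let its children depend only on the interval.

For $P,P^*\in\mathcal W$, let $P_\lambda\in\mathcal W$ have conditional densities $(1-\lambda)p_v+\lambda p_v^*$. Its density is polynomial in $\lambda$. Moreover, $P_1=P^*$ and $P_\lambda\to P$ as $\lambda\to0$.

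**Lemma 1 (One example suffices).** *Fix a set $S$ of variables, with marginal density $p_S$. Let $\Phi(P)$ be a polynomial in finitely many quantities $E_P[F]$, $E_{P\otimes P}[F]$ and $E_P[F\mid S=\omega]\,p_S(\omega)$, where each $F$ is fixed and bounded. View $\Phi(P)$ as a function of $\omega$ modulo null sets. If $\Phi(P^*)\ne0$ for some $P^*\in\mathcal W$, then $\Phi(P)\neq0$ for generic $P$.*

*Proof.* Under convergence in total variation, these quantities converge almost everywhere along a subsequence. So $\{\Phi=0\}$ is closed. Next, $\Phi(P_\lambda)$ is a polynomial in $\lambda$ whose coefficients are functions of $\omega$. It is nonzero at $\lambda=1$, so it vanishes for only finitely many $\lambda$. ∎

Meek (1995) shows that, for any DAG with binary variables, Lebesgue-almost all conditional probability tables give a faithful distribution. Spread one such distribution and apply Lemma 1 to $p_S^2\operatorname{Cov}(\bar a,\bar b\mid S)$. This shows that generic $P$ satisfies:

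**(G1)** $\bar a\not\perp\bar b\mid S$ whenever $S$ does not d-separate $a$ and $b$. In particular, $P$ is faithful.

For categorical $x$, apply the lemma to $\prod_i p(x=i,\omega)$, where $\omega$ lists all other variables. This shows that generic $P$ satisfies:

**(G2)** With positive probability, all values of $x$ are possible given the other variables.

Property (G2) persists when we condition only on a function of the other variables.

**Lemma 2 (From step functions to dummies).** *Let $z$ be continuous, $g$ a step function with $|g|\le1$, and $Y_1,\dots,Y_m$ bounded random variables. Some dummy $\tilde z$ has $E[\tilde zY_j]=E[g(z)Y_j]$ for all $j$.*

*Proof.* Given finitely many atomless probability measures on an interval and $\alpha\in[0,1]$, some finite union of intervals has measure $\alpha$ under each (Stromquist and Woodall, 1985). On each interval where $g$ is a constant $2\alpha-1$, apply this to the normalizations of $K\mapsto P(z\in K)$ and $K\mapsto E[\mathbf 1\{z\in K\}(Y_j+c)]$, with $c$ large. Intervals of probability zero can be ignored. Set $\tilde z=1$ on the resulting sets and $-1$ elsewhere. ∎

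### A.2 Proof of Theorem 1

**Lemma 3 (Two certificates).**

*(a) If $\tilde z\perp x$, $\tilde z\not\perp y$, $x\not\perp y$ and $\tilde z\not\perp x\mid y$, then $x\to y\leftarrow\tilde z$ is the only consistent model.*

*(b) Assume (G2), $\tilde v\perp\tilde w$ and $(\tilde v,\tilde w)\perp y\mid x$. Suppose also that $\tilde v\not\perp y$, $\tilde w\not\perp y$, $\tilde v\not\perp\tilde w\mid x$ and $\tilde v\not\perp\tilde w\mid y$. Then the Y-structure $\tilde v\to x\leftarrow\tilde w$, $x\to y$ is the only consistent model.*

*Proof.* Each graph is alone in its equivalence class, and the independencies it implies hold. It remains to exclude all others. We use contraction: $a\perp b$ and $a\perp c\mid b$ imply $a\perp c$. In (a), this excludes $\tilde z\perp y\mid x$ and $x\perp y\mid\tilde z$.

In (b), contraction excludes in turn $\tilde v\perp y\mid\tilde w$, $\tilde v\perp x$, $\tilde v\perp x\mid\tilde w$ and $x\perp y$. Up to exchanging $\tilde v$ and $\tilde w$, three kinds of statement remain.

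- $\tilde v\perp\tilde w\mid x,y$ is equivalent to $\tilde v\perp\tilde w\mid x$, which is false.
- Consider $\tilde v\perp x\mid S,y$ with $S\subseteq\{\tilde w\}$. Conditioning on $y$ reweights the distribution of $(\tilde v,\tilde w,x)$ by a function of $x$. By (G2), this function is strictly positive for a set of values of $y$ of positive probability. Such a reweighting preserves null sets and the distribution of $\tilde v$ given $(S,x)$. The statement would therefore imply $\tilde v\perp x\mid S$, which is false.
- Consider $x\perp y\mid S$ with $S\subseteq\{\tilde v,\tilde w\}$. It gives $P(y\in\cdot\mid x)=P(y\in\cdot\mid S)$ almost surely. By (G2) the left side is then constant in $x$, contradicting $x\not\perp y$. ∎

**Lemma 4 (Full rank).** *Consider a DAG in which all variables except possibly $a,b$ are continuous. Suppose $z$ is correlated with both $a$ and $b$, and neither of them d-separates $z$ from the other. Then there are step functions $g_l$ and a spread model $P^*$ at which the square matrix*
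$$\Gamma(P)=\big(E_P[g_l(z)\,\mathbf 1\{\bar a=i,\bar b=j\}]\big)_{(i,j),\,l}$$
*is invertible. In the finite model behind $P^*$, the values of $a$ and $b$ are $\bar a$ and $\bar b$.*

*Proof.* We build a finite model in which $E[\psi(\bar a,\bar b)\mid z]=0$ forces $\psi(i,j)=0$ for all $i,j$. Indicators of suitable values of $z$ then serve as the $g_l$.

To *send* a label along a trek, let the top vertex draw it uniformly and let the other vertices copy it down the branches. Labels are drawn independently. Variables other than $a,b$ may hold several labels.

**Case 1: some trek joins $z$ to $a$ avoiding $b$, and some trek joins $z$ to $b$ avoiding $a$.** Send the value of $\bar a$ along the first and the value of $\bar b$ along the second. Then $z$ reveals $(\bar a,\bar b)$, which has full support.

**Case 2: otherwise.** By symmetry, assume that every trek from $z$ to $b$ passes through $a$. At least one such trek exists, so $a\Rightarrow b$ or $a\Rightarrow z$.

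Take a walk from $z$ to $b$ that is active given $a$. It visits $a$, since otherwise it would contain a trek avoiding $a$. Every visit is a collider. The parts before the first visit and after the last give a trek $T_1$ from $z$ to a parent of $a$, and a trek $T_2$ from $b$ to a parent of $a$. Either may be a single vertex. Both avoid $a$, and hence $T_1$ avoids $b$.

Send a label $\beta$ along $T_2$. Along $T_1$, send a function $u$ from the values of $\beta$ to the values of $\bar a$. Set $\bar a=u(\beta)$.

*Suppose $a\Rightarrow z$.* Let $\beta$ be the value of $\bar b$. Copy $\bar a$ down a directed path to $z$. This path avoids $b$, by the assumption of Case 2. For each $(i,j)$, some $u$ has $u^{-1}(i)=\{j\}$. The event that $z$ holds this $u$ together with $\bar a=i$ has positive probability and reveals $(\bar a,\bar b)=(i,j)$. So $\psi(i,j)=0$.

*Suppose $a\Rightarrow b$.* By acyclicity $b$ is not the top of $T_2$, so it reads $\beta$ from a parent and need not store it. Let $\beta$ be a function from the values of $\bar a$ to the values of $\bar b$. Copy $\bar a$ down a directed path to a parent of $b$, and set $\bar b=\beta(\bar a)$.

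Since $z$ holds $u$, we have $E[\psi\mid u]=0$ for every $u$. Comparing two functions $u$ that differ at a single $\beta$ gives $\psi(i,\beta(i))=\psi(i',\beta(i'))$ for all $\beta$ and all $i\ne i'$. So $\psi$ is constant, and hence zero. ∎

*Proof of Theorem 1.* The lower bounds and the impossibility claim follow from Proposition 1. For the constructions we intersect finitely many open dense sets, including those given by (G1) and (G2).

**A two-sided variable $z$.** If $z$ is not correlated with $x$, then $\bar z$ satisfies Lemma 3(a) by (G1).

Otherwise apply Lemma 4 with $(a,b)=(x,y)$. By Lemma 1, $\det\Gamma(P)\ne0$ generically. Fix two values $j_0,j_1$ of $\bar y$. Let $c_{0j_0}=1$, $c_{0j_1}=-1$, and let all other $c_{ij}$ be zero. The adjugate of $\Gamma(P)$ gives a combination $g_P$ of the $g_l$, with coefficients polynomial in $\Gamma(P)$, such that
$$E[g_P(z)\,\mathbf 1\{x=i,\bar y=j\}]=c_{ij}\det\Gamma(P).$$
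Thus $E[g_P\mid x]=0$, while generically $E[g_P\mathbf 1\{\bar y=j_0\}]\ne0$.

Let $q_i(\omega)$ be the density of $(x,y)$ at $(i,\omega)$, and let $r_i(\omega)=E[g_P\mid x=i,y=\omega]\,q_i(\omega)$. Under $P^*$, the variable $y$ is independent of the rest given $\bar y$, and $(x,\bar y)$ has full support. Hence $r_1=0$ and $r_0q_1\ne0$ at $P^*$. By Lemma 1, $r_0q_1-r_1q_0\ne0$ generically. For such $P$, the bounded variable
$$\psi=E[g_P\mid x,y]-E[g_P\mid y]$$
is nonzero. It satisfies $E[\psi\mid y]=0$ and $E[g_P\psi]=E[\psi^2]>0$.

Apply Lemma 2 to $\varepsilon g_P$ for small $\varepsilon>0$, testing against $\psi$ and the indicators of the values of $(x,\bar y)$. The resulting dummy has $E[\tilde z\mid x]=0$, so $\tilde z\perp x$. It also has $\tilde z\not\perp y$. Finally, $\tilde z\perp x\mid y$ would give $E[\tilde z\psi]=0$, which is false. Lemma 3(a) applies.

**A screened pair $v,w$.** Since $x$ d-separates both from $y$, we have $(v,w)\perp y\mid x$.

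Suppose first that $v$ and $w$ are not correlated. Their treks to $y$ must then collide at $y$, so $y$ does not d-separate them. By (G1), $\bar v$ and $\bar w$ satisfy Lemma 3(b).

Suppose now that they are correlated. Because $x$ d-separates each of them from $y$, the following hold:

- Every trek from $v$ or $w$ to $y$ passes through $x$.
- Every trek from $v$ to $w$ avoids $y$, since otherwise one of its two parts would reach $y$ without meeting $x$.
- Every walk from $v$ to $w$ that is active given $x$ avoids $y$.

So in the graph $M_t-y$, the variables $v,w,x$ are pairwise correlated and $x$ does not d-separate $v$ from $w$. Take a shortest trek from $\{v,w\}$ to $x$ in that graph, say from $v$. It avoids $w$, so $w$ does not d-separate $v$ from $x$.

Apply Lemma 4 in $M_t-y$ with $(z,a,b)=(v,x,w)$, and add $y$ to $P^*$ as an independent variable. By Lemma 1, $\Gamma(P)$ is generically invertible. In particular, $(x,\bar w)$ has full support.

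Put $\tilde w=\bar w$, so that $\tilde w\not\perp y$ by (G1). Choose a set $B$ for which $\eta(x)=P(y\in B\mid x)$ is not constant. Invertibility and Lemma 2 give a dummy $\tilde v$ and $\varepsilon>0$ with
$$E[\tilde v\mid x,\tilde w]=\varepsilon\,\mathbf 1\{\tilde w=1\}\big(\eta(x)-E[\eta\mid\tilde w=1]\big).$$
Then $E[\tilde v\mid\tilde w]=0$, so $\tilde v\perp\tilde w$. Also
$$E[\tilde v\,\mathbf 1\{y\in B\}]=E[\tilde v\,\eta(x)]=\varepsilon P(\tilde w=1)\operatorname{Var}(\eta\mid\tilde w=1)>0,\tag{1}$$
so $\tilde v\not\perp y$.

Given $(x,y)$, the event $\tilde w=-1$ has positive probability, and $\tilde v$ has mean zero on it. Thus $\tilde v\perp\tilde w\mid x$ would force $E[\tilde v\mid x]=0$, and $\tilde v\perp\tilde w\mid y$ would force $E[\tilde v\mid y]=0$. Both contradict (1). Lemma 3(b) applies. ∎

### A.3 Proof of Proposition 2

The functions $F_x,F_y$ are absolutely continuous and vanish at $\pm\infty$. Suppose that $F_x(s)=F_x(t)$ implies $F_y(s)=F_y(t)$ on the extended real line. By compactness, $F_y=\phi\circ F_x$ for a continuous $\phi$, and then $\int F_y\,dF_x=0$.

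A nonzero integral therefore yields a bracket $(s,t]$ that is uncorrelated with $x$ but correlated with $y$. As $x$ is binary, $\tilde z\perp x$. As $y$ is binary, $\tilde z\perp x\mid y$ would give
$$\operatorname{Cov}(\tilde z,x)=\operatorname{Cov}(\tilde z,y)\operatorname{Cov}(x,y)/\operatorname{Var}(y)\ne0,$$
a contradiction. Lemma 3(a) applies.

Now let $z$ be two-sided. If it is not correlated with $x$, the bracket $\bar z$ works by (G1). Otherwise take $P^*$ from Lemma 4. There the curve $(F_x,F_y)$ is a closed polygon with one side for each interval of $z$. By full rank, two sides are not parallel. Arrange the intervals so that these two are consecutive. Exchanging them changes the integral by their nonzero determinant, so one arrangement has a nonzero integral.

The integral equals $E[(x-Ex)(y'-Ey)\mathbf 1\{z'\le z\}]$, where primes denote an independent copy. By Lemma 1 it is generically nonzero. ∎

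### A.4 Proof of Theorem 2

Write the variables as $X_1,\dots,X_n$. Let $\mathcal C$ be the family of nonempty sets that are connected in $G$, and let $\mathcal C_v$ contain those whose largest element is $v$. Given functions $f_v$, put $f_A=\prod_{v\in A}f_v(X_v)$.

**Definition 5 (Frame).** A *frame* for $P$ consists of functions $(f_v)_{v\le n}$ and $(h_C)_{C\in\mathcal C}$ such that $E f_C=0$ for all $C\in\mathcal C$ and every matrix
$$J_v=\big(E[h_C(X_v)\,f_{C'\setminus v}]\big)_{C',C\in\mathcal C_v}$$
is invertible.

For $t\in\mathbb R^{\mathcal C}$, put $f^t_v=f_v+\sum_{C\in\mathcal C_v}t_Ch_C$ and $m(t)=(Ef^t_C)_{C\in\mathcal C}$. For $C'\in\mathcal C_v$,
$$m_{C'}(t)=E[f_v(X_v)f^t_{C'\setminus v}]+\sum_{C\in\mathcal C_v}t_C\,E[h_C(X_v)f^t_{C'\setminus v}].\tag{2}$$
The product $f^t_{C'\setminus v}$ involves only the blocks of $t$ before $v$, so the Jacobian of $m$ is block triangular. Hence $(f^t,h)$ is a frame exactly when $t$ is a zero of $m$ with invertible Jacobian. By the implicit function theorem, such a zero persists under small changes in the coefficients of the polynomial map $m$.

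**Lemma 5.** *If $P$ has a frame of step functions, it is pliable.*

*Proof.* By the inverse function theorem, $m([-1,1]^{\mathcal C})$ contains a neighborhood of $0$. Let $L$ bound all $|f_v^t|$ on that cube.

Let $Q$ respect $G$, and let $q_A$ be the mean under $Q$ of the product of the coordinates in $A$. If $Q$ is close to uniform, some $t$ in the cube has $m_C(t)=L^{|C|}q_C$ for all $C\in\mathcal C$. The functions $f_v^t/L$ then have the moments $q_A$ on connected sets. They have these moments on all sets, because both sides factor over the components of $A$ in $G$.

Use Lemma 2 to replace the functions by dummies one at a time, testing against all products of the others. The moments are unchanged, and they determine a distribution on $\{\pm1\}^n$. ∎

We next construct a Gaussian frame. Standardize $X$, and assume only that $\sigma_{uv}=\operatorname{Cov}(X_u,X_v)\ne0$ on the edges of $G$. Define the Hermite polynomials by $\sum_d H_d(u)s^d/d!=e^{su-s^2/2}$. For a set $R$ of variables and a polynomial $F(X)$, put
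$$\Pi_RF(\xi)=E\big[F(X)\,e^{W-\operatorname{Var}(W)/2}\big],\qquad W=\sum_{j\in R}\xi_jX_j.$$
Exponential tilting shifts the mean of $X$ by $\operatorname{Cov}(X,W)$. So $\Pi_RF$ is a polynomial in $\xi$ of degree at most $\deg F$, and $\Pi_RF(0)=EF$.

**Lemma 6 (Peeling one variable).** *Let $c\notin R$ have a $G$-neighbor in $R$. Given $K$, put*
$$g=\sum_{q=1}^{K+1}H_{q(2K+1)}(X_c).$$
*For all polynomials $F,F'$ of degree at most $K$, we have $E[gF]=0$, and*
$$\Pi_R(F'+gF)=0\quad\Longrightarrow\quad\Pi_{R\cup\{c\}}F=0.$$

*Proof.* Let $\ell(\xi)=\sum_{j\in R}\sigma_{cj}\xi_j$, a nonzero linear form. Write $\Pi_{R\cup\{c\}}F=\sum_{k=0}^K\pi_k(\xi)s^k$, where $s$ is the coordinate of $c$ and $\deg\pi_k\le K-k$. Expanding $\operatorname{Var}(sX_c+W)$ gives
$$E\big[F\,e^{sX_c-s^2/2}\,e^{W-\operatorname{Var}(W)/2}\big]=e^{s\ell}\sum_k\pi_ks^k.$$
Comparing coefficients of $s^d/d!$, for $d\ge K$,
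$$\Pi_R\big(H_d(X_c)F\big)=\sum_{k=0}^K d(d-1)\cdots(d-k+1)\,\pi_k\,\ell^{\,d-k}.\tag{3}$$

Every monomial in (3) has degree in $[d-K,d+K]$. For the $K+1$ values of $d$ used in $g$, these ranges are disjoint from each other and from $[0,K]$. So $\Pi_R(gF)$ has no constant term, which means $E[gF]=0$.

If $\Pi_R(F'+gF)=0$, disjointness makes (3) vanish for each of these values of $d$. Divide (3) by $\ell^d$. The result is a polynomial in $d$ over the field $\mathbb R(\xi)$, with degree at most $K$ and with $K+1$ roots, so it is zero. Falling factorials are linearly independent, so every $\pi_k$ is zero. ∎

**Lemma 7.** *Such a Gaussian distribution has a frame of step functions.*

*Proof.* We first build a frame of polynomials. Start with all $f_v=0$ and treat the sets $C\in\mathcal C$ one after another.

*Step 1: updating the $f_v$.* Let $r=\max C$. List $C\setminus r$ as $c_1,\dots,c_k$ in nonincreasing order of distance from $r$ in the subgraph of $G$ on $C$. Then $R_i=\{c_{i+1},\dots,c_k,r\}$ contains a neighbor of $c_i$.

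For $i=1,\dots,k$ in turn, add to $f_{c_i}$ the polynomial $g_i$ of Lemma 6 for $(c_i,R_i)$. Each time, take $K$ larger than the sum of the degrees of all current $f$'s and $h$'s. Because $E[g_iF]=0$, these additions change no moment $Ef_A$. They also change no moment $E[h_{C'}f_A]$ for a previously chosen $h_{C'}$.

*Step 2: choosing $h_C$.* Suppose $\Pi_{\{r\}}\sum_A\mu_Af_A=0$, where $A$ ranges over sets not containing $r$. The sum has the form $F'+g_kF$ with $F=\sum_{A\ni c_k}\mu_Af_{A\setminus c_k}$. Both $F$ and $F'$ obey the degree bound used for $g_k$. Lemma 6 therefore gives $\Pi_{\{c_k,r\}}F=0$. Repeating this for $c_{k-1},\dots,c_1$ gives
$$\Pi_C\sum_{A\supseteq C\setminus r}\mu_A\,f_{A\setminus C}=0.$$

If $\mu_{C\setminus r}=1$ and $\mu_A=0$ for all strict supersets of $C\setminus r$, this reads $1=0$. Hence $\Pi_{\{r\}}f_{C\setminus r}$ is outside the span of the $\Pi_{\{r\}}f_A$ with $A\not\supseteq C\setminus r$.

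The coefficient of $\xi^d/d!$ in $\Pi_{\{r\}}F$ is $E[H_d(X_r)F]$. By linear algebra, some polynomial $h_C$ therefore satisfies
$$E[h_C(X_r)f_{C\setminus r}]=1,\qquad E[h_C(X_r)f_A]=0\quad\text{whenever } r\notin A\text{ and }A\not\supseteq C\setminus r.$$

*Step 3: conclusion.* After all sets have been treated, every $Ef_C$ is still zero. Each $J_v$ is triangular with respect to inclusion and has unit diagonal. So we have a frame.

Approximate its finitely many polynomials by step functions in $L^n$. By Hölder's inequality, the coefficients of $m$ change arbitrarily little. A zero $t$ with invertible Jacobian persists, and the corresponding $(f^t,h)$ is a frame of step functions. ∎

*Proof of Theorem 2.* A faithful Gaussian $P$ has $\sigma_{uv}\ne0$ on the edges of $G$, so it is pliable by Lemmas 5 and 7.

For genericity, note that with step functions the coefficients of $m$ are continuous in total variation. Having a frame of step functions is therefore an open condition.

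To see that it is dense, take any $P\in\mathcal W$. Let $P^*$ be a linear Gaussian model on $M_t$ with positive coefficients, so that $\sigma_{uv}>0$ on the edges of $G$. Fix a frame for $P^*$ from Lemma 7. Under $P_\lambda$, solve $m(t)=0$ block by block, using the linear systems (2). By induction on $v$, each system has coefficients rational in $\lambda$, and at $\lambda=1$ it has matrix $J_v$ and solution $0$. Each determinant is thus a nonzero rational function of $\lambda$. So $P_\lambda$ has a frame of step functions for all but finitely many $\lambda$, which proves density.

Finally, let $P$ be pliable. If $D$ is consistent with coded data, a pair correlated in $D$ has dependent codes, so it is correlated in $M_t$.

Conversely, suppose every pair correlated in $D$ is an edge of $G$. Add the remaining variables to $D$ as isolated vertices. Disjoint sets with no $G$-edge between them have no common ancestor in $D$, so every distribution that factorizes according to $D$ respects $G$. By Meek's theorem, binary distributions with which $D$ is consistent exist arbitrarily close to the uniform one. Pliability realizes one of them with dummies. ∎
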